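# SHARP RATES OF THE INEXACT NONMONOTONE PROJECTED GRADIENT METHOD FOR CONVEX QUADRATIC MULTIOBJECTIVE OPTIMIZATION OVER POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact nonmonotone projected gradient method of Zhao, Zhang and Yao over a polyhedron, for objectives $h_i(A_ix)+\langle b_i,x\rangle$ with $h_i$ smooth and strongly convex. This class contains all convex quadratics. The rate is governed by the length $d$ of the longest strictly decreasing chain obtained by intersecting the kernels of the $A_i$ one at a time. Every run with bounded objective values and gradients converges to a weak Pareto optimal point, and it does so linearly if $d\le1$. If $d\ge2$ and $\omega=1/(2^d-2)$, then the distance to the limit, the shortest search direction and the Pareto gap are $O(k^{-\omega})$, $O(k^{-1-\omega})$ and $O(k^{-1-2\omega})$. For every family of matrices with $d\ge2$, we construct a quadratic problem on which a single run, with exact directions and a small step parameter, attains all three rates. On this problem, no choice of approximate directions or line search parameters improves the last two worst-case exponents. In particular, linear convergence can fail for two least-squares objectives in the plane.

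**Keywords.** Error bound; Lower bound; Multiobjective optimization; Nonmonotone line search; Projected gradient method.

## 1. Introduction

This paper is concerned with the multiobjective problem

$$\min_{x\in C}F(x),\tag{1.1}$$

where $C\subseteq\mathbb R^n$ is a polyhedron and the components of $F=(f_1,\dots,f_m)^\top$ have the form

$$f_i(x)=h_i(A_ix)+\langle b_i,x\rangle,\tag{1.2}$$

with $h_i$ strongly convex and $\nabla h_i$ Lipschitz continuous. The matrices $A_i$ may have any rank. Examples include multiobjective convex quadratic programs, mean–variance models and the simultaneous fitting of several linear systems.

The multiobjective steepest descent method is due to Fliege and Svaiter [4]. Graña Drummond and Iusem [7] added constraints, and Fukuda and Graña Drummond [6] allowed relative errors in the projected direction. Zhao, Zhang and Yao [18] combined such directions with a nonmonotone line search derived from [9, 16]. For Lipschitz gradients and one objective bounded below, they showed that the shortest of the first $k$ directions has length $O(1/\sqrt k)$. For convex $F$, they proved convergence of the iterates, without a rate, assuming scalarization compatible directions and a feasible point that dominates all reference values of the line search.

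Rates of order $1/k$ for convex objectives and linear rates for strongly convex objectives were obtained by Fliege et al. [5] and Tanabe et al. [13]. See also [3] for an inexact method, [17] for a nonmonotone one, and [11] for lower bounds transferred from scalar problems. When $m=1$, the structure (1.2) can replace strong convexity: Luo and Tseng [10] proved linear convergence of the projected gradient method for this class. A multiobjective analogue for $b_i=0$ is stated in [13, Proposition 4.1(ii) and Theorem 5.4].

We show that this analogue fails, and we determine the correct rates. They depend on an integer $d\le\min\{m,n\}$, the *depth* of $(A_1,\dots,A_m)$, introduced in Definition 2.1. Consider a run of the method of [18] along which $F$ and its Jacobian are bounded, with directions $v_k$ that need not be scalarization compatible. We prove that the run converges to a weak Pareto optimal point $x^*$, and linearly so if $d\le1$. If $d\ge2$, then

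$$\|x_k-x^*\|=O(k^{-\omega}),\qquad \min_{l<k}\|v_l\|=O(k^{-1-\omega}),\qquad u(x_k)=O(k^{-1-2\omega}),\qquad \omega:=\frac1{2^d-2},\tag{1.3}$$

where $u$ is the Pareto gap of [14]. Our main result is that these exponents are optimal for *every* family of matrices of depth $d\ge2$, when the linear terms and the polyhedron are allowed to vary. For instance, with a small step parameter, the exact method can converge like $k^{-1/2}$ for two least-squares objectives, like $k^{-1/6}$ for three, and like $k^{-1/14}$ for four.

Exponents of the form $2^{-d}$, and examples built from chains of squares, are familiar from the error bounds of Wang and Pang [15] and Sturm [12]. They lead to rates of the same shape as (1.3) for alternating projections [2]. We borrow the chain of squares from this literature, and the use of Hoffman's bound from [10]. The error bounds in [12, 15] concern the largest violation of one fixed system. Here we need to control the smallest improvement among the objectives, uniformly over all comparison points. For the lower bounds, we must also show that the method follows the degenerate region.

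The paper is organized as follows. Section 2 collects notation and preliminary facts, and Section 3 recalls the method. Section 4 proves an error bound and the estimates (1.3). Section 5 gives the matching lower bounds and the counterexample to the statement in [13]. Section 6 concludes.

## 2. Notations and Preliminary Results

We use the Euclidean norm and the componentwise order $\preceq$. We write $J_F$ for the Jacobian of $F$, $\Lambda^m$ for the unit simplex of $\mathbb R^m$, $N_C(y)$ for the normal cone of $C$ at $y$, and $\mathbf 1$ for a vector of ones. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. The following assumption is in force throughout.

**(A)** The set $C$ is a nonempty polyhedron, and each $f_i$ has the form (1.2), where $h_i$ is strongly convex and has a Lipschitz continuous gradient on the whole space.

Let $L>0$ be a common Lipschitz constant of the $\nabla f_i$, and let $\tau>0$ be a common modulus of strong convexity of the $h_i$. Then

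$$f_i(y)-f_i(z)\le\langle\nabla f_i(y),y-z\rangle-\frac\tau2\|A_i(y-z)\|^2,\qquad\forall y,z\in\mathbb R^n.\tag{2.1}$$

**Definition 2.1.** The *depth* of $(A_1,\dots,A_m)$ is the largest $d\ge0$ for which there are indices $i_1,\dots,i_d$ with

$$\mathbb R^n\supsetneq\ker A_{i_1}\supsetneq\ker A_{i_1}\cap\ker A_{i_2}\supsetneq\dots\supsetneq\bigcap_{s=1}^d\ker A_{i_s}.$$

Clearly $d\le\min\{m,n\}$. Moreover, $d\le1$ if and only if all nonzero $A_i$ have the same kernel. This holds, for example, if at most one objective is not affine, or if each objective is either affine or strongly convex.

A point $x\in C$ is *weak Pareto optimal* if no point of $C$ strictly improves all objectives. Equivalently, the *Pareto gap* [14]

$$u(x):=\sup_{z\in C}\min_{1\le i\le m}\big(f_i(x)-f_i(z)\big)\in[0,+\infty]$$

vanishes at $x$. The definition gives

$$u(x)\le u(y)+\max_i\big(f_i(x)-f_i(y)\big),\qquad\forall x,y\in C.\tag{2.2}$$

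We need the following special case of Hoffman's theorem.

**Proposition 2.1.** [8] *For every matrix $M$ there is $H>0$ with the following property. For each $\xi\succeq0$, there exists $\xi'\succeq0$ such that $M\xi'=0$ and $\|\xi-\xi'\|_1\le H\|M\xi\|$.*

## 3. The Algorithm and Properties

Fix $\beta>0$. For $x\in C$, put

$$\varphi_x(v):=\beta\max_i\langle\nabla f_i(x),v\rangle+\tfrac12\|v\|^2 .$$

Let $v(x)$ be the minimizer of $\varphi_x$ on $C-x$, and let $\theta(x)\le0$ be the minimum. The optimality condition provides $\lambda\in\Lambda^m$, supported on indices that maximize $\langle\nabla f_i(x),v(x)\rangle$, such that

$$-v(x)-\beta J_F(x)^\top\lambda\in N_C(x+v(x)).\tag{3.1}$$

Thus $v(x)$ is the projection of $-\beta J_F(x)^\top\lambda$ onto $C-x$. Directions of this form, for some $\lambda\in\Lambda^m$, are called *scalarization compatible*.

For $\sigma\in[0,1)$, a *$\sigma$-approximate direction* at $x$ is a vector $v\in C-x$ with $\varphi_x(v)\le(1-\sigma)\theta(x)$. Strong convexity gives $\varphi_x(v)\ge\theta(x)+\frac12\|v-v(x)\|^2$ on $C-x$. Applying this to $0$ and to a $\sigma$-approximate direction $v$, we get

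$$\|v(x)\|^2\le2|\theta(x)|,\qquad\|v-v(x)\|^2\le2\sigma|\theta(x)|.\tag{3.2}$$

Since $\varphi_x(v)\le0$, we also have

$$J_F(x)v\preceq0,\qquad\|v\|\le2\beta\max_i\|\nabla f_i(x)\|.\tag{3.3}$$

**Algorithm 3.1** ([18]).

**Step 1** Fix $\beta>0$, $\sigma\in[0,1)$, $0\le\eta_{\min}\le\eta_{\max}<1$, $\delta_{\max}<1$ and $0<\delta_{\min}<(1-\eta_{\max})\delta_{\max}$. Take $x_0\in C$, $C_0=F(x_0)$, $Q_0=1$ and $k=0$.

**Step 2** Take any $\sigma$-approximate direction $v_k$ at $x_k$. Stop if $v_k$ or some $\nabla f_i(x_k)$ is zero.

**Step 3** Take $\eta_k\in[\eta_{\min},\eta_{\max}]$, $Q_{k+1}=\eta_kQ_k+1$ and $\delta_k\in[\delta_{\min},\delta_{\max}/Q_{k+1}]$. Let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with

$$F(x_k+\alpha v_k)\preceq C_k+Q_{k+1}\delta_k\alpha J_F(x_k)v_k.\tag{3.4}$$

**Step 4** Put $x_{k+1}=x_k+\alpha_kv_k$ and $C_{k+1}=(\eta_kQ_kC_k+F(x_{k+1}))/Q_{k+1}$. Increase $k$ by one and return to Step 2.

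For convex $F$, the algorithm can stop only at a weak Pareto optimal point. By a *run* we mean an infinite sequence generated by it. We denote the components of $C_k$ by $C_k^i$.

**Lemma 3.1.** *There is $\kappa>0$, depending only on $L$ and the parameters, such that every run satisfies the following for all $i$ and $k$:*

(i) *$F(x_k)\preceq C_k$ and $Q_k\le(1-\eta_{\max})^{-1}$, and $C_k-F(x_k)=(Q_k-1)(C_{k-1}-C_k)$ if $k\ge1$;*

(ii) *$C_k^i-C_{k+1}^i\ge\kappa|\theta(x_k)|>0$;*

(iii) *$\|v_k\|^2\le8|\theta(x_k)|$ and $f_i(x_{k+1})\le f_i(x_k)+4L|\theta(x_k)|$.*

*Proof.* The inequalities in (i) are [18, Proposition 3.2 and (3.8)], and the identity is a rearrangement of Step 4. The first part of (iii) follows from (3.2). It implies the second, because (3.3) gives $f_i(x_{k+1})\le f_i(x_k)+\frac L2\|v_k\|^2$. It also shows that $\theta(x_k)\neq0$.

By [18, Lemma 4.1], $\alpha_k\ge\alpha_{\min}:=\min\{1,(1-\delta_{\max})/(2\beta L)\}$. Step 4 and (3.4) now yield

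$$C_k^i-C_{k+1}^i\ge-\delta_k\alpha_k\langle\nabla f_i(x_k),v_k\rangle\ge\frac{\delta_{\min}\alpha_{\min}(1-\sigma)}{\beta}|\theta(x_k)|,$$

which is (ii). □

## 4. Convergence Analysis: The Upper Bounds

A weighted sum of the objectives has little curvature in directions that are seen only by objectives of small weight. The next lemma deals with this by ordering the weights and discarding the small ones. Each new kernel costs one square root.

**Lemma 4.1.** *For every $G\ge1$ there is $c>0$ with the following property. Let $y,z\in C$, $\lambda\in\Lambda^m$, $w\in N_C(y)$ and $e\in(0,1]$. Suppose that $\max_i\|\nabla f_i(y)\|\le G$ and that $f_i(y)-f_i(z)\ge e$ whenever $\lambda_i>0$. Then*

$$g:=\|J_F(y)^\top\lambda+w\|\ge c\,e^{1-2^{-d}}.$$

*Proof.* Fix a finite system of inequalities defining $C$, with unit outer normals $a_j$. Write $w=\sum_{j\in\mathcal A}\nu_ja_j$, where $\nu_j\ge0$ and $\mathcal A$ is the set of constraints active at $y$.

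Put $S=\{i:\lambda_i>0\}$, $N_0=\mathbb R^n$ and $t_0=1$. Given $N_l$, let $I_l=\{i\in S:N_l\subseteq\ker A_i\}$. If $I_l=S$, stop and set $D=l$ and $t_{D+1}=0$. Otherwise, choose $i_{l+1}\in S\setminus I_l$ of largest weight, and set

$$t_{l+1}=\lambda_{i_{l+1}},\qquad N_{l+1}=N_l\cap\ker A_{i_{l+1}}.$$

Then $D\le d$ and $t_0\ge t_1\ge\dots\ge t_D>0$.

Fix $l\in\{0,\dots,D\}$. Let $P$ be the orthogonal projection onto $N_l$, and put $r_l=g+mGt_{l+1}$. The weights outside $I_l$ sum to at most $mt_{l+1}$, so

$$\Big\|\sum_{i\in I_l}\lambda_i\nabla f_i(y)+\sum_{j\in\mathcal A}\nu_ja_j\Big\|\le r_l .$$

For $i\in I_l$ we have $PA_i^\top=0$, and hence $P\nabla f_i(y)=Pb_i$. Apply Proposition 2.1 to the matrix with columns $Pb_i$ $(i\in I_l)$ and $Pa_j$ $(j\in\mathcal A)$. Only finitely many such matrices can occur, so one constant $H\ge1$ serves for all of them. We obtain $\mu_i\ge0$ and $\nu_j'\ge0$ with

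$$\sum_{i\in I_l}|\mu_i-\lambda_i|+\sum_{j\in\mathcal A}|\nu'_j-\nu_j|\le Hr_l,\qquad p:=\sum_{i\in I_l}\mu_i\nabla f_i(y)+\sum_{j\in\mathcal A}\nu_j'a_j\in N_l^\perp .$$

In particular, $\|p\|\le r_l+GHr_l\le2GHr_l$. Again by finiteness, there is $\chi>0$, depending only on the matrices, such that $\sum_{s\le l}\|A_{i_s}\xi\|^2\ge\chi\|\xi-P\xi\|^2$ for all $\xi$.

Suppose that $r_l<t_l/(4H)$. Then

$$\sum_{i\in I_l}\mu_i\ge1-mt_{l+1}-Hr_l\ge\frac12,\qquad\mu_{i_s}\ge\frac{t_l}2\quad(1\le s\le l).$$

Since $\langle a_j,y-z\rangle\ge0$ for $j\in\mathcal A$ and $p\in N_l^\perp$, inequality (2.1) gives

$$\frac e2\le\sum_{i\in I_l}\mu_i\big(f_i(y)-f_i(z)\big)\le\langle p,y-z\rangle-\frac{\tau\chi t_l}4\|(I-P)(y-z)\|^2\le\frac{\|p\|^2}{\tau\chi t_l}.$$

For $l=0$ this is impossible, because then $p=0$. We conclude that

$$r_0\ge\frac1{4H},\qquad r_l\ge\min\Big\{\frac{t_l}{4H},\frac{\sqrt{\tau\chi e\,t_l/8}}{GH}\Big\}\quad(1\le l\le D).$$

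Put $s_l=\max\{g,t_l\}$, so that $r_l\le(1+mG)s_{l+1}$. There is then $c_0\in(0,1]$, depending only on the problem and $G$, such that

$$s_1\ge c_0,\qquad s_{l+1}\ge c_0\min\{s_l,\sqrt{es_l}\}\quad(1\le l\le D).$$

(If $s_l=g$, the second inequality holds because $s_{l+1}\ge g$.) Induction gives $s_{l+1}\ge c_0^{\,l+1}e^{1-2^{-l}}$. Since $s_{D+1}=g$, $D\le d$ and $e\le1$, the lemma follows with $c=c_0^{d+1}$. □

**Theorem 4.1.** *Assume* (A) *and put $\gamma=\max\{1,2-2^{1-d}\}$. For every $G\ge1$ there is $c>0$ such that*

$$|\theta(x)|\ge c\,\min\{u(x),1\}^{\gamma}$$

*for all $x\in C$ with $\max_i\|\nabla f_i(x)\|\le G$.*

*Proof.* It suffices to show that $|\theta(x)|\ge ce^\gamma$ whenever $0<e<\min\{u(x),1\}$. Choose $z\in C$ with $f_i(x)-f_i(z)\ge e$ for all $i$. Since $\gamma\ge1$, we may assume that $|\theta(x)|\le\beta e/4$.

Let $y=x+v(x)$, and take $\lambda$ as in (3.1). If $\lambda_i>0$, then convexity and (3.2) give

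$$f_i(x)-f_i(y)\le-\langle\nabla f_i(x),v(x)\rangle=\frac{|\theta(x)|+\frac12\|v(x)\|^2}{\beta}\le\frac e2,$$

so $f_i(y)-f_i(z)\ge e/2$. The vector $w=-v(x)/\beta-J_F(x)^\top\lambda$ belongs to $N_C(y)$, and

$$\|J_F(y)^\top\lambda+w\|\le(L+1/\beta)\|v(x)\|\le(L+1/\beta)\sqrt{2|\theta(x)|}.$$

By (3.3), $\max_i\|\nabla f_i(y)\|\le(1+2\beta L)G$. Lemma 4.1, applied with $e/2$, now gives $|\theta(x)|\ge ce^{2-2^{1-d}}\ge ce^\gamma$ for a suitable $c>0$. □

For monotone scalar methods, passing from such an inequality to a rate is standard; see [1]. In our setting each objective has its own nonmonotone slack, which may be much larger than $|\theta(x_k)|$. We control the slacks through the product of the remaining decreases.

**Theorem 4.2.** *Assume* (A). *Let $\{x_k\}$ be a run of Algorithm 3.1 such that, for some $G\ge1$,*

$$|f_i(x_k)|\le G\quad\text{and}\quad\|\nabla f_i(x_k)\|\le G\qquad\text{for all }i,k.\tag{4.1}$$

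*Then $\sum_k\|v_k\|<\infty$, and $\{x_k\}$ converges to a weak Pareto optimal point $x^*$. Moreover:*

(i) *If $d\le1$, then $\|x_k-x^*\|+\|v_k\|+u(x_k)\le Mq^k$ with $q\in(0,1)$.*

(ii) *If $d\ge2$ and $\omega=1/(2^d-2)$, then for all $k\ge1$,*

$$\|x_k-x^*\|\le Mk^{-\omega},\qquad\min_{0\le l<k}\|v_l\|\le Mk^{-1-\omega},\qquad u(x_k)\le Mk^{-1-2\omega}.$$

*The constants $M$ and $q$ depend only on the problem, the parameters in Step 1 and $G$.*

*Proof.* All constants in this proof have the stated dependence. Each $C_k$ is a convex combination of $F(x_0),\dots,F(x_k)$. By Lemma 3.1(ii) and (4.1), $C_k$ decreases to a finite limit $C_\infty$. Put

$$E_k^i=C_k^i-C^i_\infty\in(0,2G],\qquad e_k=\min_iE_k^i.$$

Then

$$e_k-e_{k+1}\ge\kappa|\theta(x_k)|,\qquad\sum_{l\ge k}|\theta(x_l)|\le e_k/\kappa.\tag{4.2}$$

Let $\zeta=(1-\eta_{\max})/2$. Call an index $k\ge1$ *regular* if $E^i_{k-1}\le(1+\zeta)E_k^i$ for every $i$. For such $k$, Lemma 3.1(i) gives $C_k^i-f_i(x_k)\le E_k^i/2$. Hence, for every $l$,

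$$f_i(x_k)-f_i(x_l)\ge C_k^i-\tfrac12E_k^i-C_l^i=\tfrac12E_k^i-E_l^i.$$

Letting $l\to\infty$, we get $u(x_k)\ge e_k/2$, and so $\min\{u(x_k),1\}\ge e_k/(2G)$. By Theorem 4.1 and (4.2), there is $c_1\in(0,1)$ such that

$$e_{k+1}\le e_k-c_1e_k^\gamma\qquad\text{for every regular }k.\tag{4.3}$$

If $k$ is not regular, then $\prod_iE_k^i\le(1+\zeta)^{-1}\prod_iE^i_{k-1}$.

Let $K\ge2$. If at least half of the indices $1,\dots,K-1$ are not regular, then

$$e_K\le\Big(\prod_iE_K^i\Big)^{1/m}\le2G(1+\zeta)^{-(K-1)/(2m)}.$$

Otherwise, (4.3) applies at least $(K-1)/2$ times. For $d\le1$, this gives $e_K\le2G(1-c_1)^{(K-1)/2}$. For $d\ge2$, convexity of $t\mapsto t^{1-\gamma}$ shows that each application increases $e_k^{1-\gamma}$ by at least $(\gamma-1)c_1$. Since $1/(\gamma-1)=1+2\omega$, we conclude that $e_k$ decays geometrically if $d\le1$, and that

$$e_k=O(k^{-1-2\omega})\qquad\text{if }d\ge2.\tag{4.4}$$

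Suppose that $d\ge2$. By Lemma 3.1(iii), (4.2) and the Cauchy–Schwarz inequality,

$$\sum_{l=k}^{2k-1}\|v_l\|\le\sqrt{8ke_k/\kappa}=O(k^{-\omega}).$$

Summing over $k,2k,4k,\dots$ gives $\sum_{l\ge k}\|v_l\|=O(k^{-\omega})$. This proves convergence and the first estimate.

Next, given $K\ge2$, put $k=\lfloor K/2\rfloor$. By (4.2) and (4.4), some $j\in[k,2k-1]$ satisfies $|\theta(x_j)|=O(K^{-2-2\omega})$. Lemma 3.1(iii) yields the second estimate. Since $\gamma=(2+2\omega)/(1+2\omega)$, Theorem 4.1 gives $u(x_j)=O(K^{-1-2\omega})$ once $K$ is at least a constant $K_0$. By (2.2), Lemma 3.1(iii) and (4.2),

$$u(x_K)\le u(x_j)+4Le_k/\kappa=O(K^{-1-2\omega}).$$

For $K<K_0$ we use $u(x_K)\le u(x_{K_0})+2G$. This proves (ii).

If $d\le1$, then $|\theta(x_k)|$ decays geometrically by (4.2). So do $\|v_k\|$, $\sum_{l\ge k}\|v_l\|$ and $\min\{u(x_k),1\}$. Treating the first indices as above gives (i). In both cases, (2.2) implies $u(x^*)=0$. □

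**Remark 4.1.** Condition (4.1) holds for every bounded run. In particular, it holds when $C$ is bounded, and under the hypotheses of [18, Theorem 5.1]. It also holds for every run if each $f_i$ is bounded below on $\mathbb R^n$, as least-squares objectives are. Indeed, in that case $f_i(x_k)\le f_i(x_0)$ and $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$.

## 5. Convergence Analysis: The Lower Bounds

Let $A_1,\dots,A_m$ be arbitrary matrices of depth $d\ge2$. Put $L=\max_i\|A_i\|^2$ and $\omega=1/(2^d-2)$. After renumbering, the subspaces $N_0=\mathbb R^n$ and $N_j=\bigcap_{i\le j}\ker A_i$, $1\le j\le d$, are strictly decreasing. Choose unit vectors $q_j\in N_{j-1}\cap N_j^\perp$. They are orthonormal, and

$$A_iq_j=0\quad(i<j\le d),\qquad\rho_j:=\|A_jq_j\|^2>0 .$$

Define

$$f_j(x)=\begin{cases}\frac12\|A_jx\|^2-\sum_{i<j}\langle q_i,x\rangle,&1\le j\le d,\\[3pt] \frac12\|A_jx\|^2+\langle q_d,x\rangle,&d<j\le m.\end{cases}\tag{5.1}$$

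Identify $V=\operatorname{span}\{q_1,\dots,q_d\}$ with $\mathbb R^d$ through this basis, and write its points as $\xi=(\xi_1,\dots,\xi_d)$. Let $C$ be any polyhedron with

$$[-1,1]^d\subseteq C\subseteq V.\tag{5.2}$$

For $j\le d$, the restrictions of $A_j$ and $f_j$ to $V$ depend only on $\xi_1,\dots,\xi_j$. The method will be slow on the sets

$$\Omega(R,\varepsilon)=\{\xi\in V:\ 0<\xi_d\le\varepsilon,\ \ R^{-1}\xi_j^2\le\xi_{j-1}\le R\xi_j^2\ \ (2\le j\le d)\}.$$

We write $[v]_j$ for the $j$th coordinate of a vector $v\in V$.

**Lemma 5.1.** *For every $R\ge1$ there is $\varepsilon>0$ such that $\Omega(R,\varepsilon)\subseteq C$ and the following statements hold uniformly for $\xi\in\Omega(R,\varepsilon)$, with $t=\xi_d$.*

(i) *The map $v(\cdot)$ is continuous on $\Omega(R,\varepsilon)$, and $-[v(\xi)]_j\asymp t^{1/\omega}\xi_j$ and $-[v(\xi)]_j\le\xi_j/2$ for $j\le d$. Moreover, $\langle\nabla f_j(\xi),v(\xi)\rangle\le-\|v(\xi)\|^2/\beta$ for all $j$, with equality for $j\le d$.*

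(ii) *Every $\sigma$-approximate direction $v$ at $\xi$ satisfies $\|v\|\asymp t^{1+1/\omega}$ and $0\le-[v]_j=O(t^{1/\omega}\xi_j)$ for $j\le d$.*

(iii) *$u(\xi)\asymp t^{2+1/\omega}$.*

*Proof.* We take $\varepsilon$ as small as needed. On $\Omega(R,\varepsilon)$,

$$\xi_j\asymp t^{2^{d-j}},\qquad\xi_1\cdots\xi_j\asymp t^{2^d}/\xi_j .$$

Let $J$ be the $d\times d$ Jacobian at $\xi$ of the restriction of $(f_1,\dots,f_d)$ to $V$. It is lower triangular, with

$$J_{jj}=\rho_j\xi_j+O(\xi_j^2)\asymp\xi_j,\qquad J_{ji}=-1+O(t)\in[-2,-\tfrac12]\quad(i<j).$$

Forward substitution shows that $J^{-1}$ has nonnegative entries.

(i) Let $p=J^{-1}\mathbf 1$. From $J_{jj}p_j=1+\sum_{i<j}|J_{ji}|p_i$, induction gives

$$p_j\asymp(\xi_1\cdots\xi_j)^{-1}\asymp\xi_jt^{-2^d},\qquad\|p\|\asymp t^{1-2^d}.$$

Define $\bar v=-\beta p/\|p\|^2$ and $\lambda=(J^{-1})^\top p/\|p\|^2$. Then $\lambda\in\Lambda^d$, and

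$$\bar v=-\beta J^\top\lambda,\qquad J\bar v=-\frac{\|\bar v\|^2}\beta\mathbf 1,\qquad-[\bar v]_j\asymp t^{2^d-2}\xi_j=t^{1/\omega}\xi_j.$$

For small $\varepsilon$, we have $-[\bar v]_j\le\xi_j/2$ and $\xi+\bar v\in C$. Since $-[\bar v]_d\asymp\|\bar v\|$, we also have

$$\langle\nabla f_j(\xi),\bar v\rangle=[\bar v]_d+O(t\|\bar v\|)\le-\|\bar v\|^2/\beta\qquad(j>d).$$

Consequently, for every $v\in V$,

$$\varphi_\xi(v)\ge\beta\langle J^\top\lambda,v\rangle+\tfrac12\|v\|^2\ge-\tfrac12\|\bar v\|^2=\varphi_\xi(\bar v).$$

Thus $v(\xi)=\bar v$ and $|\theta(\xi)|=\frac12\|\bar v\|^2$. The formula for $\bar v$ is continuous in $\xi$, so (i) holds.

(ii) By (3.2), $\|v-\bar v\|\le\sqrt\sigma\|\bar v\|$. Hence $\|v\|\asymp\|\bar v\|\asymp t^{1+1/\omega}$. By (3.3), $Jv\preceq0$, and therefore $v\preceq0$. For $j\ge2$, the $j$th row of $Jv\preceq0$ gives $J_{jj}|[v]_j|\ge\frac12|[v]_{j-1}|$. As $\xi_{j-1}\asymp\xi_j^2$, this implies

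$$\frac{|[v]_{j-1}|}{\xi_{j-1}}=O\Big(\frac{|[v]_j|}{\xi_j}\Big).$$

The claim follows by downward induction from $|[v]_d|/\xi_d\le\|v\|/t=O(t^{1/\omega})$.

(iii) Since $f_1\ge0$, we have $u(\xi)\le f_1(\xi)=\rho_1\xi_1^2/2$. For the reverse bound, let $w=J^{-1}(\xi_1^2,\dots,\xi_d^2)^\top$. From $J_{jj}w_j=\xi_j^2+\sum_{i<j}|J_{ji}|w_i$, induction gives $w_j\asymp\xi_j$. Hence $\|A_jw\|=O(\xi_j)$ for $j\le d$. For a sufficiently small constant $s>0$, the point $z=\xi-sw$ lies in $C$ and

$$f_j(\xi)-f_j(z)=s\xi_j^2-\frac{s^2}2\|A_jw\|^2\ge\frac s2\xi_1^2\qquad(j\le d).$$

For $j>d$, we have $f_j(\xi)-f_j(z)=sw_d+O(t^2)\asymp t$. Therefore $u(\xi)\asymp\xi_1^2\asymp t^{2^d}=t^{2+1/\omega}$. □

On these sets, $|\theta|\asymp u^{2-2^{1-d}}$. Hence the exponent in Theorem 4.1 is optimal for every family of depth $d\ge2$. Our first lower bound for the algorithm holds for all the choices that it leaves open.

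**Theorem 5.1.** *Consider problem* (5.1)–(5.2), *with any parameters in Step 1. There is $c>0$ such that, for every integer $K\ge1$, some nonempty open box $X_K\subseteq(0,1)^d$ has the following property. If $x_0\in X_K$, then, however $v_k$, $\eta_k$ and $\delta_k$ are selected, Algorithm 3.1 does not stop at any $k\le K$, and*

$$\|v_k\|\ge cK^{-1-\omega},\qquad u(x_k)\ge cK^{-1-2\omega}\qquad(0\le k\le K).$$

*Proof.* Take $\varepsilon$ from Lemma 5.1 with $R=8$. For $0<t\le\varepsilon/2$, the box

$$B_t=\{\xi:\ \tfrac12t^{2^{d-j}}\le\xi_j\le2t^{2^{d-j}}\ \ (1\le j\le d)\}$$

lies in $\Omega(8,\varepsilon)$. By parts (i) and (ii) of the lemma, the algorithm does not stop in $B_t$. Since $\alpha_k\le1$, there is also $c_2>0$, independent of $t$, such that $x_k\in B_t$ implies

$$(1-c_2t^{1/\omega})\,x_k\preceq x_{k+1}\preceq x_k.$$

Fix $t_*\in(0,\varepsilon/2]$ with $c_2t_*^{1/\omega}\le\frac12$. Put $t=t_*K^{-\omega}$ and

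$$X_K=\{\xi:\ t^{2^{d-j}}<\xi_j<2t^{2^{d-j}}\ \ (1\le j\le d)\}.$$

Since $(1-\frac1{2K})^K\ge\frac12$, induction shows that $x_0,\dots,x_K\in B_t$ whenever $x_0\in X_K$. The estimates follow from Lemma 5.1(ii) and (iii). □

If $C=[-1,1]^d$, one constant $G$ satisfies (4.1) for all runs. The lower bounds of Theorem 5.1 then match the uniform upper bounds of Theorem 4.2 up to constant factors. The starting points in Theorem 5.1 depend on $K$. We now show that a single run can be slow forever.

**Theorem 5.2.** *Consider problem* (5.1)–(5.2), *and suppose that $\beta L\le\min\{1,2(1-\delta_{\max})\}$. There is $x_0\in C$ such that, for every choice of $\eta_k$ and $\delta_k$, Algorithm 3.1 with $v_k=v(x_k)$ generates a run with $\alpha_k=1$, $x_k\to0$, and*

$$\|x_k\|\asymp k^{-\omega},\qquad\|v_k\|\asymp k^{-1-\omega},\qquad u(x_k)\asymp k^{-1-2\omega}.$$

*Proof.* We use the objective values as coordinates and select $x_0$ by a topological shooting argument.

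*Coordinates.* For small $s>0$ and $y=(y_2,\dots,y_d)\in[0,\rho_1s^2]^{d-1}$, we claim that exactly one point $\xi=X(s,y)\in V$ with positive coordinates satisfies

$$\xi_1=s,\qquad f_j(\xi)=y_j\quad(2\le j\le d).$$

We also claim that $X$ is continuous and that $\xi_{j-1}/\xi_j^2\to\rho_j/2$ as $s\to0$, uniformly in $y$.

Suppose that $\xi_1,\dots,\xi_{j-1}$ have been determined with these properties, and put $\xi'=\sum_{i<j}\xi_iq_i$. The equation $f_j(\xi)=y_j$ reads

$$\frac{\rho_j}2\xi_j^2+\langle A_jq_j,A_j\xi'\rangle\,\xi_j=y_j+\sum_{i<j}\xi_i-\frac12\|A_j\xi'\|^2.$$

The coefficient of $\xi_j$ is $O(\xi_{j-1})$, and the right-hand side is $(1+o(1))\xi_{j-1}>0$. Hence there is exactly one positive root. It depends continuously on the data and equals $(1+o(1))\sqrt{2\xi_{j-1}/\rho_j}$. This proves the claims.

Put $R=\max_j\max\{\rho_j,4/\rho_j\}$ and take $\varepsilon$ from Lemma 5.1. Fix $s_0>0$ so small that $X(s,y)$ is defined and lies in $\Omega(R,\varepsilon)$ for all $s\le s_0$ and all admissible $y$.

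*One step.* Let $\xi=X(s,y)$ and $\xi^+=\xi+v(\xi)$. By Lemma 5.1(i), $\xi^+$ has positive coordinates, and its first coordinate $s^+$ is less than $s$. Put $\pi=\|v(\xi)\|^2/\beta$. Since $\beta L\le1$,

$$\Delta_j(\xi):=f_j(\xi)-f_j(\xi^+)=\pi-\tfrac12\|A_jv(\xi)\|^2\in[\pi/2,\pi]\qquad(j\le d).$$

Therefore

$$0<\Delta_j(\xi)\le2\Delta_1(\xi)=\rho_1\big(s^2-(s^+)^2\big).\tag{5.3}$$

*Choice of the starting point.* Define a continuous self-map of $(0,s_0]\times\mathbb R^{d-1}$ as follows. Given $(s,y)$, let $\hat y$ be the projection of $y$ onto $[0,\rho_1s^2]^{d-1}$, and put $\xi=X(s,\hat y)$. Map $(s,y)$ to $(s^+,y^+)$, where $y_j^+=y_j-\Delta_j(\xi)$.

For $y\in Y:=[0,\rho_1s_0^2]^{d-1}$, let $(s_k,y^k)$ be the orbit of $(s_0,y)$. Summing (5.3) gives

$$0\le y_j^k-y_j^K\le\rho_1s_k^2\qquad(0\le k\le K).\tag{5.4}$$

Thus $y\mapsto y-y^K$ is a continuous map of $Y$ into itself. By Brouwer's theorem it has a fixed point, and at that point $y^K=0$. By (5.4), the set

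$$Y_K=\{y\in Y:\ y^k\in[0,\rho_1s_k^2]^{d-1}\text{ for }0\le k\le K\}$$

is nonempty. The sets $Y_K$ are compact and nested, so some $y$ belongs to all of them.

Along the orbit of this $y$, the projection has no effect. Put $x_k=X(s_k,y^k)$. The point $x_k+v(x_k)$ has positive coordinates, first coordinate $s_{k+1}$ and objective values $y_j^{k+1}$ for $2\le j\le d$. By uniqueness, it equals $x_{k+1}$. Hence $x_{k+1}=x_k+v(x_k)$ and $x_k\in\Omega(R,\varepsilon)$ for all $k$.

*The line search.* By Lemma 5.1(i), $\|v_k\|^2\le-\beta\langle\nabla f_i(x_k),v_k\rangle$ for every $i$. Therefore

$$f_i(x_k+v_k)\le f_i(x_k)+\Big(1-\frac{\beta L}2\Big)\langle\nabla f_i(x_k),v_k\rangle\le f_i(x_k)+\delta_{\max}\langle\nabla f_i(x_k),v_k\rangle .$$

Since $F(x_k)\preceq C_k$ and $Q_{k+1}\delta_k\le\delta_{\max}$, the test (3.4) accepts $\alpha=1$. Thus $\{x_k\}$ is a run of Algorithm 3.1.

*The rates.* Let $t_k=[x_k]_d$. Lemma 5.1(i) gives $t_k-t_{k+1}\asymp t_k^{1+1/\omega}$ and $t_{k+1}\ge t_k/2$. By the mean value theorem, $t_{k+1}^{-1/\omega}-t_k^{-1/\omega}\asymp1$. Hence $\|x_k\|\asymp t_k\asymp k^{-\omega}$. The other two relations follow from Lemma 5.1(ii) and (iii). □

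Exact directions are scalarization compatible and $\sigma$-approximate for every $\sigma$. Also $F(0)\preceq C_k$ for all $k$ along this run. It therefore satisfies all hypotheses of [18, Theorem 5.1]. Combining Theorems 4.2 and 5.2 gives a criterion for linear convergence.

**Corollary 5.1.** *Fix $A_1,\dots,A_m$. Every bounded run of Algorithm 3.1 converges R-linearly, for all parameters and all problems satisfying* (A) *with these matrices, if and only if all nonzero $A_i$ have the same kernel.*

**Example 5.1.** Let $m=n=d$ and $C=\mathbb R^d$, and let $A_j$ select the first $j$ coordinates. Up to additive constants, (5.1) becomes the least-squares problem

$$f_j(\xi)=\frac12\sum_{i<j}(\xi_i-1)^2+\frac12\xi_j^2,\qquad j=1,\dots,d.$$

Here $L=1$. By Theorem 5.2 with $\delta_{\max}=\frac12$, for every $\beta\in(0,1]$ the iteration $x_{k+1}=x_k+v(x_k)$ has an orbit with $\|x_k\|\asymp k^{-1/(2^d-2)}$. For $d=2$,

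$$f_1(\xi)=\tfrac12\xi_1^2,\qquad f_2(\xi)=\tfrac12(\xi_1-1)^2+\tfrac12\xi_2^2,$$

and this orbit satisfies $\|x_k\|\asymp k^{-1/2}$, $\|v_k\|\asymp k^{-3/2}$ and $u(x_k)\asymp k^{-2}$.

**Remark 5.1.** Proposition 4.1(ii) of [13] asserts a multiobjective proximal-PL inequality for objectives $h_i(A_ix)$ over polyhedra, when each $h_i$ is strongly convex and each objective has a minimizer. In our notation, that inequality is $|\theta(x)|\ge c\,u(x)$ with $\beta=1/L$. The planar problem above satisfies these hypotheses but violates the inequality.

To check this directly, let $\xi=(t^2/2,t)$ with $0<t<1$. Comparison with the origin gives $u(\xi)\ge t^4/8$. The weights $\lambda=(1-t^2/2,\,t^2/2)$ give $J_F(\xi)^\top\lambda=(0,t^3/2)$, so $|\theta(\xi)|\le\beta^2t^6/8$.

The proof in [13] replaces separate minimizers of the individual objectives by one common point, which is not valid. Example 5.1 shows that the resulting linear rate for $u(x_k)$ fails as well. Theorem 4.1 supplies the correct exponent. The result of [13] for strongly convex objectives is not affected.

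## 6. Conclusion

For convex quadratic objectives over polyhedra, and more generally under (A), we determined the worst-case exponents of the inexact nonmonotone projected gradient method along runs with bounded values and gradients. They depend only on the depth $d$ of the matrices. Convergence is linear for $d\le1$. For $d\ge2$, the $O(1/\sqrt k)$ bound of [18] improves to $O(k^{-1-1/(2^d-2)})$, the iterates converge at the rate $O(k^{-1/(2^d-2)})$, and neither exponent can be improved. The run in Theorem 5.2 starts from a specially chosen point, and we have not determined the asymptotic rate from almost every starting point.
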